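# A note on the constraint sets over which every monotone semi-affine variational inequality with a finite gap is solvable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Existence theorems for semi-affine variational inequalities over non-polyhedral sets usually require a strict inequality along recession directions. We determine, in finite dimensions, the closed convex sets $K$ on which strictness is unnecessary. Every monotone problem over $K$ whose gap function is finite somewhere has a solution if and only if all linear images of $K$ are closed and the projection of $K$ along each nonzero recession direction is locally polyhedral. On any other set, some monotone problem has arbitrarily small gaps and no solution. We also characterize the sets on which feasibility implies solvability, first for monotone operators and then for operators that are positive semidefinite plus on the recession cone. The three classes of sets are distinct, although they coincide for cones. Among semialgebraic sets, the last two consist of the sets that agree with a polyhedron outside a ball.

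**Keywords:** Semi-affine variational inequality, solution existence, gap function, recession cone, locally polyhedral set

## 1. Introduction

Let $K$ be a nonempty closed convex subset of a Euclidean space $\mathcal H$, let $T$ be a linear operator on $\mathcal H$, and let $c\in\mathcal H$. The *semi-affine variational inequality* $\mathrm{sAVI}(T,c,K)$ of Tam [1] asks for a point $x\in K$ with
$$\langle Tx+c,y-x\rangle\ge0\qquad\forall y\in K.$$
It is *monotone* if $T$ is positive semidefinite; $T$ need not be self-adjoint. Write $D=0^+K$ for the recession cone. Vu [2, Theorem 3.2] proved that a solution exists under three assumptions:

- **(i)** $T$ is positive semidefinite plus on $D$: for $v\in D$ one has $\langle Tv,v\rangle\ge0$, with equality only if $(T+T^*)v=0$;
- **(ii)** $\limsup_k\langle Tx_k,x_k\rangle/\|x_k\|\ge0$ whenever $x_k\in K$ and $\|x_k\|\to\infty$;
- **(iii)** some $\bar x\in K$ satisfies $\langle T\bar x+c,v\rangle>0$ for all $v\in D\setminus\{0\}$.

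Call the problem *feasible* if (iii) holds with $\ge$ in place of $>$. Remark 4.1 of [2] observes that feasibility is not enough in general. Between feasibility and solvability lie two conditions on the gap function
$$\gamma(x)=\sup_{y\in K}\langle Tx+c,x-y\rangle\in[0,\infty],\qquad x\in K,$$
whose zeros are the solutions:
$$\text{solvable}\ \Longrightarrow\ \inf\gamma=0\ \Longrightarrow\ \inf\gamma<\infty\ \Longrightarrow\ \text{feasible}.\tag{1}$$
We ask: *for which sets $K$ can these implications be reversed, for all $c$ and all $T$ in a given class?*

For polyhedral sets, the passage from feasibility to solvability goes back to Lemke [3]; see also [4], [5]. Gowda and Seidman [6] proved that, among finite-dimensional closed convex cones, only the polyhedral ones allow it for all operators satisfying (i). Monotone problems with self-adjoint $T$ are convex quadratic programs. These are covered by the work of Martínez-Legaz, Noll and Sosa [7], which ties attainment to the absence of flat asymptotes. For general monotone operators, theorems of Brézis–Haraux type [8] describe ranges only up to closure and interior. Li, Rockafellar and Sun [9] recently removed interiority assumptions from the calculus of maximal monotone operators, under piecewise polyhedrality. We know of no earlier characterization that covers arbitrary closed convex sets and non-self-adjoint operators.

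Our answers use four geometric properties (P1)–(P4) of $K$, given in Definition 2.2.

| Operators | Hypothesis | It always implies solvability if and only if $K$ has |
|---|---|---|
| monotone | $\inf\gamma=0$ | (P1), (P2) |
| monotone | $\inf\gamma<\infty$ | (P1), (P2) |
| monotone | feasible | (P1)–(P3) |
| satisfying (i), with or without (ii) | feasible | (P1)–(P4) |

Property (P1) is the absence of flat asymptotes. Property (P2) says that $K$ looks locally polyhedral from every recession direction, and it is forced by the skew part of $T$.

Section 2 contains the definitions and some convex geometry. Section 3 proves the characterizations and specializes them to semialgebraic sets and to convex quadratic constraints. Section 4 separates the classes by examples, and Section 5 concludes.

## 2. Notations and preliminary results

All spaces are finite-dimensional, and $L$ denotes a linear map from $\mathcal H$ into some Euclidean space. Standard facts of convex analysis are taken from [10]. The dual of a convex cone $C$ is $C^*=\{b:\langle b,z\rangle\ge0\ \forall z\in C\}$. For a convex set $Q$ and $u\in Q$, the cone of feasible directions and the normal cone are
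$$R_Q(u)=\mathbb R_+(Q-u),\qquad N_Q(u)=-R_Q(u)^*.$$
The barrier cone $\operatorname{bar}K=\{b:\sup_K\langle b,\cdot\rangle<\infty\}$ has closure $-D^*$ [10, Corollary 14.2.1]. Note that $\gamma(x)<\infty$ means $Tx+c\in-\operatorname{bar}K$, whereas feasibility means that $Tx+c\in D^*$ for some $x\in K$.

**Definition 2.1.** A convex set $Q$ is *locally polyhedral* if it is closed and $R_Q(u)$ is polyhedral for every $u\in Q$. For $v\in D\setminus\{0\}$, the *shadow* $K_v$ is the orthogonal projection of $K$ onto $v^\perp$.

A locally polyhedral set agrees with $u+R_Q(u)$ near $u$. Indeed, short vectors of a finitely generated cone are combinations of its generators with small nonnegative coefficients.

**Definition 2.2.** We consider the following properties of $K$.

- **(P1)** $LK$ is closed for every $L$.
- **(P2)** Every shadow of $K$ is locally polyhedral.
- **(P3)** $\operatorname{bar}K$ is closed.
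- **(P4)** For every $L$ and every $w\in\operatorname{cl}(LD)\setminus LD$, either $-w\in LD$, or else $-w\in\operatorname{cl}(LD)$ and $\dim LD=\dim LK$.

By Klee [11], (P1) means that $K$ has no flat asymptotes. Property (P4) is automatic when $D$ is polyhedral. Compact convex sets and polyhedra have all four properties.

**Lemma 2.1.** *If $C\ni0$ is a convex cone in a Euclidean space $E$, then $\operatorname{ri}C-C^*=E$. In particular, $\operatorname{ri}C$ meets $C^*$.*

*Proof.* Moreau's decomposition gives $\operatorname{cl}C-C^*=E$. Taking relative interiors gives $\operatorname{ri}C-\operatorname{ri}C^*=E$. □

The next lemma goes back to Klee [12]. We include a proof.

**Lemma 2.2.** *Let $Q$ be closed and convex. If $R_Q(u)$ is closed for every $u\in Q$, then $Q$ is locally polyhedral.*

*Proof.* We use induction on $\dim Q$, the case of dimension zero being trivial. The hypothesis passes to sections by hyperplanes. It also passes to $C=R_Q(u)$: if $e\in C$ and $u+2\lambda e\in Q$ with $\lambda>0$, then
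$$R_C(e)=C+\mathbb Re=R_Q(u+\lambda e).$$

If $C$ contains a line $\mathbb Re$, the cone $C\cap e^\perp$ is polyhedral by induction, and hence so is $C$. Otherwise $C$ is generated by a compact hyperplane section, which is locally polyhedral by induction. Each point of this section has a neighbourhood containing no other extreme point. By compactness the section is a polytope. □

**Lemma 2.3.** *(a) If every shadow of $K$ is a polyhedron, then $K$ has (P1) and (P2).*

*(b) If $K$ has (P1) and (P3), then $0^+(LK)=\operatorname{cl}(LD)$, and $\langle b,\cdot\rangle$ attains its minimum on $LK$ for every $b\in(LD)^*$.*

*Proof.* (a) If $\ker L\cap D=\{0\}$, then $LK$ is closed by [10, Theorem 9.1]. Otherwise $LK=LK_v$ for some shadow $K_v$, so $LK$ is a polyhedron.

(b) By (P3), $\langle b,\cdot\rangle$ is bounded below on $LK$ exactly when $L^*b\in D^*$, that is, when $b\in(LD)^*$. Since $LK$ is closed, taking duals gives its recession cone. The minimum is attained because $\langle b,LK\rangle$ is closed. □

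## 3. Main results

Our sufficiency proof works for all operators satisfying the semicoercivity condition
$$\exists\,\alpha>0,\ M\ge0:\qquad\langle Tx,x\rangle\ge\alpha\|(T+T^*)x\|^2-M\quad\forall x\in K.\tag{2}$$
Every positive semidefinite $T$ satisfies (2) with $M=0$.

We need two lemmas. The first is the truncation argument of [2], applied with an arbitrary test point.

**Lemma 3.1.** *Suppose that (2) holds and $\mathrm{sAVI}(T,c,K)$ has no solution. Then there is a unit vector $v\in D$ such that $(T+T^*)v=0$ and $\langle Ty+c,v\rangle\le0$ for all $y\in K$.*

*Proof.* For large integers $k$, the problem over the compact set $\{x\in K:\|x\|\le k\}$ has a solution $x_k$ [2, Lemma 3.2]. We have $\|x_k\|=k$, since otherwise $x_k$ would solve the original problem. Along a subsequence, $x_k/k\to v\in D$. For fixed $y\in K$ and large $k$,
$$\alpha\|(T+T^*)x_k\|^2-M\le\langle Tx_k,x_k\rangle\le\langle Tx_k+c,y\rangle-\langle c,x_k\rangle.$$
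Dividing by $k^2$ and passing to the limit gives $(T+T^*)v=0$. Dividing by $k$ gives
$$0\le\langle Tv,y\rangle-\langle c,v\rangle=-\langle Ty+c,v\rangle.\qquad\square$$

**Lemma 3.2.** *Let $Q$ be closed and convex, and let $u\in Q$. Suppose that for every $a\in-N_Q(u)$ the face $F=\{y\in Q:\langle a,y-u\rangle=0\}$ satisfies*
$$N_F(u)=N_Q(u)+\mathbb Ra.\tag{3}$$
*Then $R_Q(u)$ is polyhedral.*

*Proof.* Put $N=N_Q(u)$. By (3), $R_N(-a)=N+\mathbb Ra$ is closed whenever $-a\in N$. Lemma 2.2 shows that $N$ is polyhedral, and hence so is $C=\operatorname{cl}R_Q(u)$.

Every face of $C$ has the form $C\cap a^\perp$ with $-a\in N$. Taking duals in (3) gives $C\cap a^\perp=\operatorname{cl}R_F(u)$. Thus the relative interior of this face lies in $R_F(u)\subset R_Q(u)$. The relative interiors of the faces cover $C$, so $C=R_Q(u)$. □

**Theorem 3.1.** *For a nonempty closed convex set $K\subset\mathcal H$, the following are equivalent.*

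- *(a) $K$ has (P1) and (P2).*
- *(b) Every $\mathrm{sAVI}(T,c,K)$ satisfying (2) and $\inf\gamma<\infty$ has a solution.*
- *(c) Every monotone $\mathrm{sAVI}(T,c,K)$ with $\inf\gamma<\infty$ has a solution.*
- *(d) Every monotone $\mathrm{sAVI}(T,c,K)$ with $\inf\gamma=0$ has a solution.*

*Proof.* The implications (b)⇒(c)⇒(d) are clear.

**(a)⇒(b).** We use induction on $\dim\mathcal H$, in the spirit of facial reduction [13]. Dimension zero is trivial. Suppose that $\gamma(\bar x)<\infty$ and that there is no solution.

Take $v$ from Lemma 3.1, and let $\pi$ be the orthogonal projection onto $v^\perp$. Put
$$Q=K_v,\qquad a=Tv=-T^*v\in v^\perp,\qquad S=\pi T|_{v^\perp}.$$
For $w\in v^\perp$ and $t\in\mathbb R$,
$$T(w+tv)+c=(Sw+\pi c+ta)+\big(\langle c,v\rangle-\langle a,w\rangle\big)v.\tag{4}$$
By the choice of $v$, we have $\langle a,w\rangle\ge\langle c,v\rangle$ on $Q$. Let $F$ be the subset of $Q$ where equality holds. Since $\gamma(\bar x)<\infty$, we have $\langle T\bar x+c,v\rangle\ge0$. Hence $\bar w=\pi\bar x\in F$.

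We check that the induction hypothesis applies to $\mathrm{sAVI}(S,\pi c,F)$ in $v^\perp$.

- For each $L$, the set $LF$ is a slice of the closed set $\{(Lw,\langle a,w\rangle):w\in Q\}$. So $F$ has (P1).
- The cones $R_F(w)=R_Q(w)\cap a^\perp$ and $R_{LF}(Lw)=LR_F(w)$ are polyhedral. So $F$ has (P2).
- For $x=w+tv$ we have $\langle Tx,x\rangle=\langle Sw,w\rangle$ and $(T+T^*)x=(S+S^*)w$. So $S$ satisfies (2) on $F$.
- By (4), $\langle S\bar w+\pi c,\bar w-\pi y\rangle=\langle T\bar x+c,\bar x-y\rangle\le\gamma(\bar x)$ whenever $y\in K$ and $\pi y\in F$. So the reduced gap is finite at $\bar w$.

Therefore the reduced problem has a solution $w\in F$. As $R_Q(w)$ is polyhedral, Farkas' lemma gives
$$-(Sw+\pi c)\in N_F(w)=N_Q(w)+\mathbb Ra.$$
Since $-a\in N_Q(w)$, it follows that $-(Sw+\pi c+ta)\in N_Q(w)$ for all large $t$. Also $w+tv\in K$ for all large $t$, because $w\in K_v$ and $v\in D$. By (4), such a point solves the original problem. This is a contradiction.

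**(d)⇒(P1).** Let $Q=LK$ and $p\in\operatorname{cl}Q$. The relative interior of $\mathbb R_+(\operatorname{cl}Q-p)$ consists of the vectors $\lambda(q-p)$ with $\lambda>0$ and $q\in\operatorname{ri}Q$. By Lemma 2.1 there is $q\in\operatorname{ri}Q$ with
$$\langle q-p,y-p\rangle\ge0\qquad\forall y\in Q.$$

Take $T=L^*L$ and $c=-L^*p$. For $0<s\le1$, the point $q_s=p+s(q-p)$ lies in $\operatorname{ri}Q$, so $q_s=Lx_s$ for some $x_s\in K$. Then
$$\gamma(x_s)=\sup_{y\in Q}s\langle q-p,q_s-y\rangle\le s^2\|q-p\|^2.$$
By (d) there is a solution $x$. It satisfies $\langle Lx-p,y-Lx\rangle\ge0$ for all $y\in Q$. Letting $y\to p$ gives $p=Lx\in Q$.

**(d)⇒(P2).** Let $v\in D$ be a unit vector. The shadow $Q=K_v$ is closed by (P1). We verify (3), with normal cones taken in $v^\perp$. Fix $u\in Q$, $a\in-N_Q(u)$, the corresponding face $F$, and $n\in N_F(u)$. Define $T$ and $c$ by
$$T(w+tv)+c=(w-u-n+ta)-\langle a,w-u\rangle v\qquad(w\in v^\perp,\ t\in\mathbb R).$$
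This problem is monotone, since $\langle T(w+tv),w+tv\rangle=\|w\|^2$.

We first show that $\inf\gamma=0$. The convex set
$$Z=\{(\langle a,y-u\rangle,\langle n,y-u\rangle):y\in Q\}\subset\mathbb R_+\times\mathbb R$$
is closed by (P1). It contains $(0,0)$ and omits $(0,\varepsilon)$ for each $\varepsilon>0$. Strict separation gives $\lambda_1,\lambda_2$ such that $\lambda_1\xi+\lambda_2\eta<\lambda_2\varepsilon$ for all $(\xi,\eta)\in Z$. Evaluating at the origin gives $\lambda_2>0$. Hence, for all large $t$, we have $u+tv\in K$ and
$$\gamma(u+tv)=\sup_{(\xi,\eta)\in Z}(\eta-t\xi)\le\varepsilon.$$

By (d) there is a solution $x=w+tv$. Testing with $x+v$ gives $\langle a,w-u\rangle\le0$, so $w\in F$. The variational inequality now reads
$$\langle w-u-n+ta,y-w\rangle\ge0\qquad\forall y\in Q.$$
Taking $y=u$ gives $\|w-u\|^2\le\langle n,w-u\rangle\le0$. Thus $w=u$ and $n-ta\in N_Q(u)$. This proves the nontrivial inclusion in (3), and Lemma 3.2 yields (P2). □

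**Corollary 3.1.** *Every feasible monotone $\mathrm{sAVI}(T,c,K)$ has a solution if and only if $K$ has (P1), (P2) and (P3).*

*Proof.* Under (P3), feasibility is equivalent to $\inf\gamma<\infty$, so Theorem 3.1 gives sufficiency. Conversely, (P1) and (P2) follow from (1) and Theorem 3.1. Taking $T=0$ shows that $\langle c,\cdot\rangle$ is bounded below on $K$ for every $c\in D^*$, which is (P3). □

We now return to the operators considered in [2].

**Theorem 3.2.** *For a nonempty closed convex set $K\subset\mathcal H$, the following are equivalent.*

- *(a) $K$ has (P1)–(P4).*
- *(b) Every feasible $\mathrm{sAVI}(T,c,K)$ satisfying (i) has a solution.*
- *(c) Every feasible $\mathrm{sAVI}(T,c,K)$ satisfying (i) and (ii) has a solution.*

*Proof.* The implication (b)⇒(c) is clear.

**(a)⇒(b).** Translate $K$ so that it contains $0$, and compress the data to the span of $K$. This preserves (P1)–(P4), condition (i) and feasibility, and it gives an equivalent problem. So we may assume that $\operatorname{int}K\ne\emptyset$. By (P3) and Theorem 3.1, it suffices to prove (2).

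Put $B=T+T^*$ and $q(u)=\langle Bu,u\rangle$, and let $P$ be the orthogonal projection onto the range of $B$. By (i), $q$ is positive on $PD\setminus\{0\}$. Hence $q\ge0$ on $C=\operatorname{cl}(PD)$, and $C=0^+(PK)$ by Lemma 2.3(b).

Suppose that $q(w)=0$ for some $w\in C\setminus\{0\}$. Then neither $w$ nor $-w$ belongs to $PD$. By (P4), $-w\in C$ and $C$ spans the range of $B$. For $z\in C$ and all real $t$,
$$0\le q(z+tw)=q(z)+2t\langle Bw,z\rangle.$$
Thus $Bw\perp C$, and so $Bw=0$. Since $w$ lies in the range of $B$, we get $w=0$, a contradiction.

So $q$ is positive on $0^+(PK)\setminus\{0\}$. Every limiting direction of an unbounded sequence in $PK$ lies in this cone. Hence there are $\alpha'>0$ and $M'\ge0$ with $q(u)\ge\alpha'\|u\|^2-M'$ on $PK$. Since $2\langle Tx,x\rangle=q(Px)$ and $Bx=BPx$, condition (2) follows.

**(c)⇒(a).** Positive semidefinite operators satisfy (i) and (ii), so Corollary 3.1 gives (P1)–(P3). Suppose that (P4) fails for $L$ and $w$. Put $Q=LK$ and $C=\operatorname{cl}(LD)=0^+Q$. Then $w\in C$ and $\mathbb Rw\cap LD=\{0\}$. We choose vectors $a,b$ and points $u_0,u_1\in Q$ in one of two ways.

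*Case 1: $-w\notin C$.* Choose $b\in C^*$ with $\langle b,w\rangle>0$, and let $u_0$ minimize $\langle b,\cdot\rangle$ on $Q$ (Lemma 2.3(b)). Since $\operatorname{ri}C\subset LD$, we have $w\notin\operatorname{ri}C$. So some $a\in C^*$ is orthogonal to $w$ but not to all of $C$. Choose $u_1\in Q$ with $\langle a,u_1-u_0\rangle>0$.

*Case 2: $-w\in C$ and $\dim C<\dim Q$.* Put $b=w$. Choose $a\perp C$ and $u_0,u_1\in Q$ with $\langle a,u_1-u_0\rangle>0$.

In both cases $a\perp w$, $\langle b,w\rangle>0$, and $\langle a,z\rangle b\in C^*$ for every $z\in C$. Let $\rho$ be the orthogonal projection onto $w^\perp$, and define
$$\Phi(u)=\rho(u-u_0)+\langle a,u-u_1\rangle b,\qquad Tx+c=L^*\Phi(Lx).$$
With $u=Lx$ we have
$$\langle Tx,x\rangle=\|\rho u\|^2+\langle a,u\rangle\langle b,u\rangle.\tag{5}$$

*Condition (i) holds.* For $x\in D$ both terms in (5) are nonnegative. If their sum is zero, then $Lx\in\mathbb Rw\cap LD=\{0\}$. Hence $Tx=T^*x=0$.

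*Condition (ii) holds.* In Case 1, both $\langle a,\cdot\rangle$ and $\langle b,\cdot\rangle$ are bounded below on $Q$. In Case 2, $\langle a,\cdot\rangle$ is bounded on $Q$, since $\pm a\in C^*$. Either way, (5) gives
$$\langle Tx,x\rangle\ge-M(1+\|Lx\|)\qquad\forall x\in K$$
for some $M$. Let $x_k\in K$ with $\|x_k\|\to\infty$, and pass to a subsequence with $x_k/\|x_k\|\to d\in D$. If $Ld=0$, the last bound gives (ii). If $Ld\ne0$, then $\langle Td,d\rangle>0$, and the quotient in (ii) tends to $+\infty$.

*The problem is feasible.* Lemma 2.1, applied to $\rho C$ in $w^\perp$, gives $z\in C$ with $\rho(u_1-u_0+z)\in C^*$. Then $u_1+z\in Q$ and
$$\Phi(u_1+z)=\rho(u_1-u_0+z)+\langle a,z\rangle b\in C^*.$$
Since $L^*C^*\subset D^*$, feasibility follows.

*There is no solution.* If $x$ were one, then $u=Lx$ would satisfy $\langle\Phi(u),y-u\rangle\ge0$ for all $y\in Q$. Testing with $u+w$ gives $\langle a,u-u_1\rangle\ge0$. In Case 2, testing with $u-w$ turns this into an equality. Testing with $u_0$ then gives, in both cases,
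$$0\ge\|\rho(u-u_0)\|^2+\langle a,u-u_1\rangle\langle b,u-u_0\rangle\ge\|\rho(u-u_0)\|^2.$$
So $u-u_0\in\mathbb Rw$, and $\langle a,u-u_1\rangle=\langle a,u_0-u_1\rangle<0$, which is impossible.

This problem contradicts (c). Hence (P4) holds. □

**Remark 3.1.** If $K$ is a cone, (P1) makes $R_K(v)=K+\mathbb Rv$ closed for every $v\in K$. By Lemma 2.2, $K$ is then polyhedral. Thus all three classes reduce to the polyhedral cones, which recovers the characterization in [6].

For semialgebraic sets the conditions take a simple form.

**Theorem 3.3.** *Let $K\subset\mathcal H$ be nonempty, closed, convex and semialgebraic.*

- *(a) The statements of Theorem 3.1 hold if and only if every shadow of $K$ is a polyhedron.*
- *(b) The solvability statements of Corollary 3.1 and Theorem 3.2 are equivalent. They hold if and only if $K$ agrees with a polyhedron outside some ball.*

*Proof.* For bounded $K$ all the statements hold. So assume that $K$ is unbounded and, after passing to its affine hull, that it has interior points.

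(a) Lemma 2.3(a) gives one direction. For the other, assume (P2). Call a supporting hyperplane of a convex set a *facet hyperplane* if it meets the set in dimension $\dim\mathcal H-1$. The boundary of $K$ lies in the zero set of a nonzero polynomial, and each facet hyperplane of $K$ yields a linear factor of it. So there are finitely many facet hyperplanes. The corresponding half-spaces define a polyhedron $\Pi\supset K$.

Fix $v\in D\setminus\{0\}$. The set $W=K+\mathbb Rv$ is locally polyhedral, so it is the intersection of its facet half-spaces. Indeed, if $x\notin W$, a segment from an interior point to $x$ leaves $W$ at some point $u$, and $x-u$ violates a facet inequality of $R_W(u)$.

If $G$ is a facet of $W$, then $G=(G\cap K)+\mathbb Rv$, and $G\cap K$ contains rays in direction $v$. Hence $\dim(G\cap K)=\dim G$. So every facet hyperplane of $W$ is one of $K$. Therefore $W$ and $K_v$ are polyhedra, and
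$$K\subset\Pi\subset K+\mathbb Rv\qquad\forall v\in D\setminus\{0\}.\tag{6}$$

(b) Suppose that $K$ agrees with a polyhedron outside a ball. The two sets have the same recession cone, shadows and barrier cone. So $K$ has (P1)–(P4), by Lemma 2.3(a).

Conversely, assume (P1)–(P3), and take $\Pi$ as in (6). A boundary point $d$ of $D^*$ is orthogonal to some $v\in D\setminus\{0\}$. By (P3) and (6), $\langle d,\cdot\rangle$ is bounded below on $\Pi$.

If $D^*$ has an interior point $e$, add the inequality $\langle e,x\rangle\ge\inf_K\langle e,\cdot\rangle$ to the description of $\Pi$. This preserves (6). Since $D\neq\{0\}$, each point of $D^*$ is a boundary point plus a nonnegative multiple of $e$. So, whether or not $D^*$ has interior points, every element of $D^*$ is now bounded below on $\Pi$. It follows that $0^+\Pi=D$.

Write $\Pi=\operatorname{conv}\{p_i\}+\operatorname{cone}\{v_j\}$, with finitely many $p_i$ and $v_j\in D\setminus\{0\}$. By (6), there is $t_0>0$ such that $p_i+t_0v_j\in K$ for all $i,j$. A point of $\Pi$ with a coefficient at least $t_0$ on some $v_j$ therefore lies in $K$. So $\Pi\setminus K$ is bounded. □

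Finally, we consider the sets of [2, Theorem 3.3], where $T$ is assumed to be self-adjoint. Let
$$K=\Big\{x:\ g_i(x)=\tfrac12\langle T_ix,x\rangle+\langle c_i,x\rangle+\alpha_i\le0,\ i=1,\dots,m\Big\}\ne\emptyset,\tag{7}$$
with each $T_i$ self-adjoint and positive semidefinite. Here $D=\{v:T_iv=0,\ \langle c_i,v\rangle\le0\ \forall i\}$.

**Corollary 3.2.** *For $K$ as in (7), every monotone $\mathrm{sAVI}(T,c,K)$ with $\inf\gamma<\infty$ has a solution if and only if, for each $v\in D\setminus\{0\}$, the set*
$$\{x:\ g_i(x)\le0\ \text{ for all $i$ with }\langle c_i,v\rangle=0\}$$
*is a polyhedron. In particular, this holds if $\langle c_i,v\rangle<0$ whenever $T_i\ne0$ and $v\in D\setminus\{0\}$.*

*Proof.* For $v\in D$ we have $g_i(x+tv)=g_i(x)+t\langle c_i,v\rangle$. So the displayed set is $K+\mathbb Rv$, and Theorem 3.3(a) applies. □

## 4. Examples

The first example shows that neither of (P1) and (P2) implies the other.

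**Example 4.1.** The half-cylinder $K=\{x\in\mathbb R^3:x_1^2+x_2^2\le1,\ x_3\ge0\}$ is the sum of a compact set and a ray. So it has (P1), (P3) and (P4). Its shadow is a disc, so (P2) fails.

For an explicit unsolvable problem, take the skew operator $Tx=(x_3,0,-x_1)$ and $c=(0,1,-1)$. The gap is finite only at the points $(-1,0,t)$, where it equals $\sqrt{t^2+1}-t$. Its infimum is zero and is not attained.

Next, let $Q\subset\mathbb R^2$ be the epigraph of the function on $[1,\infty)$ that interpolates the points $(k,1/k)$, $k=1,2,\dots$, linearly. The set $\{(u,t):u\in Q,\ t\ge\|u\|^2\}$ has $Q$ as its only shadow, so it has (P2). Its second coordinate ranges over $(0,\infty)$, so (P1) fails.

The second example separates Theorem 3.1 from Corollary 3.1.

**Example 4.2.** Let $K=\{x\in\mathbb R^2:x_1\le0,\ x_1^2\le x_2\}$, as in [2, Example 4.3]. Its only shadow is a half-line. So every monotone problem over $K$ with $\inf\gamma<\infty$ is solvable. However, the problem with $T=0$ and $c=(1,0)$ is feasible and unsolvable.

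The instance used in [2, Example 4.3], namely $Tx=(x_1,0)$ and $c=(1,0)$, in fact has the solution $(-1,1)$. Replacing that operator by $T=0$ repairs the example.

The last example shows that Theorem 3.3(b) needs a restriction on $K$.

**Example 4.3.** Let $\Sigma=\{0,1,\frac12,\frac13,\dots\}$ and $a_s=(1,-s,s^2)$. Define
$$K_1=\{x\in\mathbb R^3:\ x_1\ge0,\ \langle a_s,x\rangle\ge-1\ \ \forall s\in\Sigma\},\qquad K_2=\{x\in K_1:\ x_2\ge0\}.$$

*Both sets have (P1)–(P3).* Let $K$ be either set. Its constraint normals form a compact set whose convex hull omits $0$. So they generate a closed cone, which is $D^*$. This gives (P3).

For $v\in D\setminus\{0\}$, the set $\Sigma_v=\{s\in\Sigma:\langle a_s,v\rangle=0\}$ has at most two points. We claim that $K+\mathbb Rv$ is defined by the finitely many constraints whose normals are orthogonal to $v$. Given $x$ satisfying these, add a positive multiple of $v$ so that the sign constraints hold. Since $a_s\to(1,0,0)$ as $s\to0$, only finitely many constraints remain violated. Adding a further multiple of $v$ repairs them. This proves the claim, and Lemma 2.3(a) applies.

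*The set $K_1$ has (P4).* The cone $LD$ is closed if $\operatorname{rank}L\le1$ or $\ker L\cap D=\{0\}$. So let $\ker L=\mathbb Rv$ with $v\in D\setminus\{0\}$.

Suppose first that $v$ is not a multiple of $(0,0,1)$. Then either $v_1>0$, or $v_1=0$ and $v_2<0$. So $\langle a_s,v\rangle\ge\delta s$ on $\Sigma\setminus\Sigma_v$ for some $\delta>0$. Let $w$ satisfy $\langle a_s,w\rangle\ge0$ on $\Sigma_v$. After adding a multiple of $v$, we have $w_1\ge0$, and hence $\langle a_s,w\rangle\ge-Ms$ on $\Sigma$ for some $M$. A further multiple of $v$ brings $w$ into $D$. Thus
$$D+\mathbb Rv=\{w:\langle a_s,w\rangle\ge0\ \ \forall s\in\Sigma_v\},$$
and $LD$ is closed.

If $v=(0,0,1)$, then $\{w_1>0\}\subset D+\mathbb Rv\subset\{w_1\ge0\}$. So $\operatorname{cl}(LD)$ is a half-plane, the points missing from $LD$ lie on its boundary line, and $\dim LD=\dim LK_1=2$. Hence (P4) holds.

Therefore every feasible problem over $K_1$ satisfying (i) is solvable. Yet each $a_s$ spans an extreme ray of $D^*$, so the recession cone of $K_1$ is not polyhedral. By Remark 3.1, the same statement is false over that cone.

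*The set $K_2$ does not have (P4).* Take $Tx=(x_1,x_1,0)$ and $c=(0,-1,0)$. Then $\langle Tx,x\rangle=x_1(x_1+x_2)\ge0$ on $K_2$ and on $D$, so (ii) holds. A zero $v\in D$ of this form has $v_1=0$, which forces $v_2=0$. So (i) holds. The problem is feasible, since $\gamma(1,0,0)=1$.

The shadow of $K_2$ along $(0,0,1)$ is $\mathbb R^2_+$. A solution would therefore satisfy both $x_1\ge1$ and $x_1^2+(x_1-1)x_2\le0$, which is impossible. Thus feasibility implies solvability over $K_2$ for all monotone operators, but not for all operators satisfying (i) and (ii). This also shows that (2) cannot be replaced by (i) and (ii) in Theorem 3.1(b).

## 5. Conclusions

We have characterized the finite-dimensional closed convex sets on which a finite gap, or mere feasibility, guarantees a solution of every monotone semi-affine variational inequality. We have also determined the sets on which the strict inequality in [2, Theorem 3.2] can be relaxed. On those sets the growth assumption (ii) is redundant. We have not characterized the sets on which a finite gap suffices for all operators satisfying (i) and (ii). By Example 4.3, they form a strictly smaller class than the one in Theorem 3.1.

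## References

[1] N. N. Tam, "Some stability results for the semi-affine variational inequality problem," *Acta Math. Vietnam.*, vol. 29, pp. 271–280, 2004.

[2] V.-D. Vu, "A note on the existence of solutions to the semi-affine variational inequalities problems," *HPU2 J. Sci.: Nat. Sci. Tech.*, vol. 3, no. 2, pp. 35–45, 2024.

[3] C. E. Lemke, "Bimatrix equilibrium points and mathematical programming," *Management Sci.*, vol. 11, pp. 681–689, 1965.

[4] M. Cao and M. C. Ferris, "A pivotal method for affine variational inequalities," *Math. Oper. Res.*, vol. 21, pp. 44–64, 1996.

[5] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.

[6] M. S. Gowda and T. I. Seidman, "Generalized linear complementarity problems," *Math. Program.*, vol. 46, pp. 329–340, 1990.

[7] J. E. Martínez-Legaz, D. Noll, and W. Sosa, "Non-polyhedral extensions of the Frank-and-Wolfe theorem," arXiv:1805.03451, 2018.

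[8] H. Brézis and A. Haraux, "Image d'une somme d'opérateurs monotones et applications," *Israel J. Math.*, vol. 23, pp. 165–186, 1976.

[9] X. Li, R. T. Rockafellar, and D. Sun, "Maximal monotonicity of piecewise polyhedral mappings," arXiv:2607.07358, 2026.

[10] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

[11] V. Klee, "Asymptotes and projections of convex sets," *Math. Scand.*, vol. 8, pp. 356–362, 1960.

[12] V. Klee, "Some characterizations of convex polyhedra," *Acta Math.*, vol. 102, pp. 79–107, 1959.

[13] J. M. Borwein and H. Wolkowicz, "Facial reduction for a cone-convex programming problem," *J. Austral. Math. Soc. Ser. A*, vol. 30, pp. 369–380, 1981.
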